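\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vs}{v_{\rm sum}}
\newcommand{\vm}{v_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Shallow Networks Learn Cluster-Structured Features\\ from Near-Optimally Few Samples, Down to Constant Signal}
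\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundancy among input features can make learning easier. Cornacchia and Massouli\'e modeled it by $d$ features that are noisy copies of $N$ latent bits, with a label that is an arbitrary function of the bits. They showed that layerwise SGD on a two-layer network learns from $O(\log^2 d)$ samples when the total signal power $v$ is of order $d$. We extend this guarantee down to constant $v$. For fixed $N$, a projected version of layerwise SGD reaches test error $\epsilon$ whenever $v\gtrsim\log(1/\epsilon)$, using $O(\kappa\log(\kappa/\epsilon))$ samples, where $\kappa=1+d/v^2$. Every algorithm needs $v\gtrsim\log(1/\epsilon)$ and $\Omega((d/v^2)\log(1/\epsilon))$ samples. Our theorem allows unbalanced clusters and growing $N$, and its dependence on $N$ is optimal up to a polynomial factor. We also prove that the original one-step algorithm, with its polynomial activations or with ReLU, learns from a number of samples independent of $d$ as soon as $v\gtrsim\sqrt d$. No algorithm can do so below this threshold.
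\end{abstract}

\section{Introduction}
High-dimensional measurements are often redundant: many coordinates report, with noise, on the same few hidden causes. A learner that knew which coordinates belong together could average them and work in low dimension. A fully connected network is not told this. It is therefore natural to ask how much redundancy, and how many samples, gradient training needs in order to find the hidden causes.

Cornacchia and Massouli\'e~\cite{CM} gave this question a precise form. In their model the $d$ features fall into $N$ clusters, each cluster carries one latent bit, and the label is any function of the bits. Their main theorem states that one gradient step on the first layer, followed by SGD on the second, learns the label from $O(\log^2 d)$ samples. It assumes that $N$ is fixed, that the activation is a non-degenerate polynomial of degree at least $2^N$, and that the total signal power $\vs$ is proportional to $d$.

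The last assumption leaves out most of the model. The latent bits can already be decoded when $\vs$ is a large constant. Between these two scales a randomly initialized neuron sees almost only noise, and for a target such as a parity of many bits its correlation with the label is polynomially small in $d$.

We show that layerwise training succeeds throughout this range, for every target, and that the sample complexity is governed by $d/\vs^2$. The mechanism differs from that of~\cite{CM}. A neuron operating in the exponential tail of its activation receives a gradient that is an exponentially weighted average of the batch. Exponential weights preserve the independence of the clusters. The neuron therefore amplifies its overlap with each cluster separately, and strong clusters do not suppress weak ones. After logarithmically many steps each neuron detects one value of the latent vector, and every value has its detectors.

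\section{Related Work}
\paragraph{Gradient Descent on Correlated Features.}
The closest work is~\cite{CM}. Besides the theorem above, it treats equal clusters of binary features with $\vs\gtrsim\log^4 d$, using batches of size $(d/\vs)\log^2d$. That second result assumes a margin condition on the target and initializes the weights parallel to the signal vector. For single- and multi-index targets, the benefit of a spiked input covariance is studied in~\cite{Ba,MWSE,MWE}. The effective dimension of~\cite{MWE} is of order $d/v$ for an aligned spike of size $v$. Layerwise training with large first-layer steps is a standard simplification, see~\cite{DLS}, and first-layer training is analyzed as a power iteration in~\cite{ZWFL}.

\paragraph{Neural Networks on Mixtures.}
The inputs considered here form a mixture with $2^N$ components. Four-component XOR mixtures have been analyzed for two-layer networks in~\cite{Ref,FCB,Xu,MZC}. Shi, Wei and Liang~\cite{SWL} allow $r$ Gaussian components whose means have pairwise cosines at most $1/(2r)$, whereas neighboring means have cosine $1-2/N$ in our model with equal clusters. Tikhomirov~\cite{Tik} recently showed that SGD on the hidden layers of a deep leaky ReLU network learns a two-component Gaussian mixture at constant separation from $O(d\log d)$ samples. This corresponds to $N=1$ and a linear decision rule. We obtain the same order for every fixed $N$ and every target, with a bound that decreases as the signal grows. Our training procedure is more stylized than his.

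\paragraph{Statistical Limits and Clustering.}
The rate $d/v^2$ is known in the theory of mixtures. Giraud and Verzelen~\cite{GV} attain it for clustering by a semidefinite program, and minimax bounds for two components appear in~\cite{Nda,MNS}. Our lower bound is an adaptation of these results; what is new is that gradient training nearly attains it. The weighted average that drives our analysis is the update of mean shift~\cite{FH} and of modern Hopfield networks~\cite{Ram}. Its factorization over independent sources is used in blind source separation~\cite{Yer}. The resulting $\tanh$ recursion is familiar from EM~\cite{DTZ}, and amplification with fresh batches from the noisy power method~\cite{HP}. That single samples are good enough centers when $v\gg\sqrt d$ was observed for EM in~\cite{DS}.

\section{Summary of Results}
Let $s\in\{\pm1\}^N$ be uniform and $y=f(s)$. Feature $j$ of cluster $C_i$ equals $s_i\xi_j$, where the $\xi_j$ are independent and sub-Gaussian with means $m_j$. Write
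\[
v_i=\sum_{j\in C_i}m_j^2,\qquad \vs=\sum_{i}v_i,\qquad \vm=\min_i v_i,\qquad \kappa=1+\frac{d}{\vm^2}.
\]
In this section we fix $N$ and the failure probability, and we assume $\vm\ge c\,\vs$ as in~\cite{CM}.

\begin{informaltheorem}
If $\vs\gtrsim\log(1/\epsilon)$, projected layerwise SGD on a two-layer network of constant width learns every target to squared error $\epsilon$ from $O(\kappa\log(\kappa/\epsilon))$ samples. Every algorithm that learns every target needs $\vs\gtrsim\log(1/\epsilon)$ and $\Omega(1+(d/\vs^2)\log(1/\epsilon))$ samples.
\end{informaltheorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. Theorem~\ref{thm:onestep} treats the unmodified algorithm of~\cite{CM}. For fixed $\epsilon$ the results compare as follows.

\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Signal $\vs$ & Activation & Samples\\
\midrule
\cite[Thm.~1]{CM} & $\gtrsim d$ & non-degenerate, degree $\ge2^N$ & $O(\log^2d)$\\
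\cite[Thm.~2]{CM} (special case) & $\gtrsim\log^4d$ & ReLU & $(d/\vs)\,\mathrm{polylog}\,d$\\
Theorem~\ref{thm:onestep} (one step) & $\gtrsim\sqrt d$ & ReLU, or any degree $\ge 2^N$ & $O(1)$\\
Theorem~\ref{thm:main} & $\gtrsim1$ & logistic & $O(\kappa\log2\kappa)$\\
Theorem~\ref{thm:lower} (any algorithm) & & & $\Omega(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{example}[Gaussian noise]
Let $\xi\sim\cN(m,I_d)$, with $\|m\|_2$ a large constant. Every function of the $N$ bits, including their parity, is learned from $O(d\log d)$ samples. The exponent of $d$ does not depend on the degree of the target.
\end{example}

\begin{example}[Binary symmetric channels]
Let each feature agree with its latent bit with probability $(1+\theta)/2$, so that $\vs=d\theta^2$. For $\theta$ of order $d^{-1/4}$, a bounded number of samples suffices. Here \cite[Thm.~1]{CM} does not apply, and \cite[Thm.~2]{CM} uses more than $\sqrt d$ samples.
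\end{example}

\section{Setting and Formal Result}
\paragraph{Data Model.}
\begin{definition}[Clustered features, after \cite{CM}]\label{def:model}
Let $C_1,\dots,C_N$ partition $[d]$ and let $f:\{\pm1\}^N\to[-1,1]$. A sample $(x,y)$ is given by $s\sim\Unif\{\pm1\}^N$, $y=f(s)$, and $x_j=s_i\xi_j$ for $j\in C_i$. The $\xi_j$ are independent of one another and of $s$. With $m_j=\E\xi_j$ and a constant $c_0>0$, they satisfy
\[
\E e^{t(\xi_j-m_j)}\le e^{t^2/2}\quad(t\in\bR),\qquad \|m\|_2^2\le d,\qquad \sum_j\Var(\xi_j)\ge c_0d .
\]
\end{definition}
Every distribution in \cite[Def.~1]{CM} has this form after rescaling $x$ and $y$ by constants. The noise may be discrete or skewed, and its variance may differ between features.

Let $\epsilon\in(0,1/4)$ be the target error and $\delta\in(0,1/4)$ the failure probability. Put $\ell=N+\lceil\log(1/\delta)\rceil$. One condition replaces both parts of the identifiability assumption of~\cite{CM}.

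\begin{ass}[Signal]\label{ass:signal}
$\vm^2\ge C_*\,\vs\,(\ell^3+\log(1/\epsilon))$, where $C_*$ is the constant of Theorem~\ref{thm:main}.
\end{ass}
The dimension does not appear in it. For fixed $N,\epsilon,\delta$, the power of the weakest cluster may be as small as a constant times the square root of that of the strongest.

\paragraph{Architecture.}
We use the fully connected network
\[
\NN(x)=a_0+\sum_{h=1}^na_h\,\sigma(w_h^\top x+b_h).
\]
Theorem~\ref{thm:main} is stated for the logistic function $\sigma(t)=1/(1+e^{-t})$. The analysis of the first layer needs only the following property, which softplus and ELU also have.
\begin{ass}[Activation]\label{ass:act}
$\sigma$ is continuously differentiable, and $e^{-t}\sigma'(t)\to1$ as $t\to-\infty$.
\end{ass}

\paragraph{Algorithm.}
As in~\cite{CM}, we start from Gaussian weights and use the square loss with fresh batches. We train the first layer, redraw the biases, and then train the second layer (Algorithm~\ref{alg}, Appendix~\ref{app:main}). The first phase differs from theirs in two ways. It consists of several large steps on the weights and biases, each followed by projection of every neuron onto a ball. It also starts from different values: the weights are large, the hidden biases are very negative, and there is a large output bias $a_0$, which is removed before the second phase.

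\paragraph{Main Result.}
\begin{theorem}\label{thm:main}
There is a constant $C_*$, depending only on $c_0$, with the following property. Let the data follow Definition~\ref{def:model}, let Assumption~\ref{ass:signal} hold, and let $\sigma$ be logistic. For hyperparameters depending only on $(d,N,\vm,\vs,c_0,\epsilon,\delta)$, Algorithm~\ref{alg} has width $n\le C_*2^N\ell$, makes $T_1\le C_*\log(2\kappa)$ steps on the first layer and $T_2\le C_*2^N(\ell+\log(1/\epsilon))$ on the second, and uses at most
\[
C_*\,2^N\kappa\,\big(\ell^4\log(2\kappa)+\log(1/\epsilon)\big)
\]
samples in total. With probability at least $1-\delta$, its output satisfies $\E_{x,y}(y-\NN(x))^2\le\epsilon$.
\end{theorem}

In the regime of \cite[Thm.~1]{CM}, with $N$ and $\delta$ fixed, this is $O(\log(1/\epsilon))$ samples. That theorem uses $O(\log^2(d)/\epsilon)$ samples to reach mean absolute error $\sqrt\epsilon$.

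\begin{remark}
The number of clusters may grow with $d$. For clusters of equal power and fixed $\epsilon,\delta$, the theorem asks for $\vm\gtrsim N^4$. Width and sample size are then polynomial in $d$ when $N=O(\log d)$, a regime left open in~\cite{CM}.
\end{remark}

\begin{remark}
In~\cite{CM} the network output is made negligible compared with the label during the first phase. Here the label is made negligible compared with the output. The first layer thus learns from the inputs alone, which is why no property of $f$ enters the bound.
\end{remark}

\subsection{Proof Outline for Theorem~\ref{thm:main}}
With our hyperparameters, a projected gradient step on a batch $x^1,\dots,x^B$ acts on each neuron as
\begin{equation}\label{eq:g}
w\longmapsto-\lambda\,g(w),\qquad g(w)=\sum_{u=1}^B\pi_ux^u,\qquad \pi_u=\frac{e^{w^\top x^u}}{\sum_{u'}e^{w^\top x^{u'}}},
\end{equation}
up to a small error (Lemma~\ref{lem:softmax}). The radius of the ball sets $\lambda$. The minus sign is harmless, because $x$ and $-x$ have the same law.

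Let $\mu_i$ be the restriction of $m$ to $C_i$, padded with zeros. In the first step the weights are large, so each neuron becomes a multiple of a single sample. Its coefficient along each $\mu_i$ is then of order $\lambda\kappa^{-1/2}$, and a Gaussian comparison shows that all $2^N$ sign patterns occur about equally often (Lemma~\ref{lem:first}).

In later steps, the population version of~\eqref{eq:g} maps the coefficient $\lambda\alpha_i$ to approximately $-\lambda\tanh(\lambda v_i\alpha_i)$, whatever the other coefficients are. If $\lambda\vm$ is large, all the $|\alpha_i|$ grow geometrically until they saturate. Sampling adds a vector of norm about $\lambda\sqrt{2^Nd/B}$ to $w$. Since $\lambda$ is of order $1/\vm$, this is small once $B\gg2^N\kappa$. Notably, $w$ need never be close in angle to the span of the $\mu_i$.

The main difficulty is that the initial signal is tiny, while skewness and unequal variances perturb the recursion. We control both effects by an invariant that is preserved at every step (Definition~\ref{def:aligned} and Lemma~\ref{lem:amplify}). At the end each neuron is nearly the indicator of one latent vector (Proposition~\ref{prop:features}), and SGD on the second layer converges geometrically.

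\section{Special Case: A Single Gradient Step}
When $\vs\gtrsim\sqrt d$, no amplification is needed and the algorithm of~\cite{CM} works unchanged. It is Algorithm~\ref{alg} with $T_1=1$, no projection, $w_h\sim\cN(0,I_d/d)$, zero initial biases, no output bias, one batch size $B$, and new biases uniform in an interval $[-A,A]$.

\begin{theorem}\label{thm:onestep}
Let $\sigma$ be ReLU or any polynomial of degree $P\ge2^N$. Let the data follow Definition~\ref{def:model} with $\vm\ge c\,\vs$. There is $C=C(N,f,\sigma,c,c_0,\delta)$ such that the following holds whenever $\vs\ge C\sqrt{d/\epsilon}$. For suitable hyperparameters with $n\le C$, $B\le C$ and $T_2\le C/\epsilon$, the one-step algorithm achieves $\E_{x,y}(y-\NN(x))^2\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

At fixed confidence, this lowers the signal required by \cite[Thm.~1]{CM} from $d$ to $\sqrt d$. It also removes the logarithms and the non-degeneracy condition, and it covers ReLU. The proof (Appendix~\ref{app:onestep}) does not compare the stochastic gradient with its mean. The gradient is a random combination of a few samples, and each of them is already a useful feature.

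\section{Lower Bound}
\begin{theorem}\label{thm:lower}
Fix a partition, powers $v_1,\dots,v_N>0$ with $\vs\le d$, and $\epsilon\le1/32$. Suppose that an algorithm, given $S$ samples, achieves squared error at most $\epsilon$ with probability at least $3/4$, for every $f$ and every $\xi\sim\cN(m,I_d)$ with these powers. Then
\[
\vm\ge\frac12\log\frac1{4\epsilon},\qquad S>2^{N-1},\qquad S\ge\max_i\frac{|C_i|-3}{16\,v_i^2}\log\frac1{4\epsilon}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Some cluster has at least $d/N$ features, so the last bound has order at least $(d/\vs^2)\log(1/\epsilon)$ for fixed $N$ and large $d$. For comparable clusters, a sample size independent of $d$ is therefore possible exactly when $\vs\gtrsim\sqrt d$. The second bound addresses the question of~\cite{CM} whether depth can make the dependence on $N$ polynomial. For arbitrary targets it cannot.

\section{Conclusion}
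For a fixed number of comparable clusters, layerwise training of a two-layer network works at the smallest possible signal, up to a constant, and its sample complexity is optimal in $d$ and $\vs$ up to a factor $\log(2\kappa)$. We do not know whether that factor can be removed. For growing $N$, our upper bound contains the product $2^N\kappa$, while the lower bound contains only a maximum. Below the threshold $\sqrt d$ we rely on projection and on extreme values of the biases and the learning rate. We prove nothing there about ReLU, and nothing in any regime about training both layers jointly.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We treat each hidden bias as the weight of a constant input $M$. Neuron $h$ thus has the parameter $\theta_h=(w_h,b_h/M)$ and the preactivation $\ip{\theta_h}{(x,M)}$. Let $\Pi_r$ be the projection onto the Euclidean ball of radius $r$, and let $L$ be the batch average of $\frac12(y-\NN(x))^2$.

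\begin{algorithm}[H]
\caption{Projected layerwise SGD}\label{alg}
\begin{algorithmic}[1]
\State Draw $w_h^0\sim\cN(0,\nu^2I_d)$ independently. Set $b_h=b^0$, $a_h=\tau$ for $h\in[n]$, and $a_0=a_0^0$.
\For{$t=0,\dots,T_1-1$}\Comment{Phase 1}
\State On a fresh batch of size $B_t$, set $\theta_h\gets\Pi_{r_t}(\theta_h-\gamma_1\nabla_{\theta_h}L)$ for all $h\in[n]$.
\EndFor
\State Redraw $b_h\sim\Unif(I)$ independently, for an interval $I$. Set $a_0=0$.
\For{$t=0,\dots,T_2-1$}\Comment{Phase 2}
\State On a fresh batch, set $a_h\gets a_h-\gamma_2\,\partial_{a_h}L$ for all $h\in[n]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Notation and parameters.}
Write $x=\sum_is_i\mu_i+\zeta$. Given $s$, the coordinates of $\zeta$ are independent, centered and $1$-sub-Gaussian, with covariance $D=\diag(\Var\xi_j)\preceq I_d$. Let $V=\diag(v_i)$ and $\ell_\epsilon=\ell+\log(1/\epsilon)$.

In Appendices~\ref{app:main} and~\ref{app:tech}, $\lesssim$ hides constants depending only on $c_0$. We choose integers $K_1,K_2,K_3,C_*$ in this order, each large enough in terms of $c_0$ and its predecessors. Set
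\[
p=K_1\ell,\qquad n=2^Np,\qquad \lambda=\frac p{\vm},\qquad \rho_1=\frac1{K_2\,p^{3/2}\sqrt\kappa},\qquad \rho_{t+1}=\frac{\min(p\rho_t,1)}3 .
\]
Let $T_1-1$ be the first $t$ with $\rho_t=1/3$, so that $T_1\le C_*\log(2\kappa)$. The radii are $r_t=\lambda_tM$, and the schedule is
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $t=0$ & $0<t<T_1-1$ & $t=T_1-1$\\
\midrule
$\lambda_t$ & $\lambda\rho_1$ & $\lambda$ & $\Lambda$\\
$2^{-N}B_t$ & $p$ & $\lceil K_3\kappa p^4\rceil$ & $\lceil K_3\kappa(p^4+\log(1/\epsilon))\rceil$\\
\bottomrule
\end{tabular}
\end{center}
Phase 2 makes $T_2=\lceil K_22^N\ell_\epsilon\rceil$ steps with batch size one. These choices give the sample count in the theorem. We fix $\Lambda$ and $\tau$ in Section~\ref{sec:second}, $\nu$ in Lemma~\ref{lem:first}, and after them $M,b^0,a_0^0,\gamma_1$ in Lemma~\ref{lem:softmax}. Assumption~\ref{ass:signal} and the definitions give
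\begin{equation}\label{eq:basic}
d\ge\vs\ge\vm\ge C_*\ell^3,\qquad \lambda^2\vs\le\frac1{K_3p},\qquad \lambda\rho_1\sqrt d\le\frac1{K_2\sqrt p}.
\end{equation}
Call a probability \emph{negligible} if it is at most $(2^Np)^Ce^{-p/C}$ for an absolute constant $C$. When $K_1$ is large, the negligible probabilities below add up to at most $\delta/4$.

\subsection{Training the first layer}
\paragraph{The gradient step.}
\begin{lemma}\label{lem:softmax}
Let Assumption~\ref{ass:act} hold, fix $R\ge1$ and $\tau,\Lambda>0$, and take $b^0=-M^2$. Choose $M$, then $a_0^0$, then $\gamma_1$ large enough. Whenever all $w_h^0$ and all inputs of Phase 1 have norm at most $R$, we have for all $h$ and $t$
\[
w_h^{t+1}=-\lambda_t\big(g(w_h^t)+e_h^t\big),\qquad \|e_h^t\|_2\le\rho_1/10,
\]
where $g$ is the average~\eqref{eq:g} over the batch of step $t$.
\end{lemma}
\begin{proof}
Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $1,\lambda_0,\dots,\lambda_{T_1-1}$. We prove the claim by induction, together with the bounds $\|w_h^t\|_2\le\lambda_+(R+1)$ and $\lambda_-M^2/2\le-b_h^t\le\lambda_+M^2$, which hold at $t=0$.

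Under these bounds $|w_h^\top x^u|$ is bounded independently of $M$. Hence, uniformly as $M\to\infty$, the preactivations tend to $-\infty$ and $\sigma'(w_h^\top x^u+b_h)=(1+o(1))e^{b_h}e^{w_h^\top x^u}$. Since $\sigma$ is bounded on $(-\infty,0]$, also $\NN(x^u)-y^u=(1+o(1))a_0^0$ as $a_0^0\to\infty$. Therefore
\[
\nabla_{\theta_h}L=\frac\tau{B_t}\sum_u(\NN(x^u)-y^u)\,\sigma'(w_h^\top x^u+b_h)\,(x^u,M)=c'\,\big(g(w_h)+e',M\big),
\]
where $\|e'\|_2\le\rho_1/20$ and $c'$ is bounded below by a positive number independent of $\gamma_1$. As $\gamma_1\to\infty$, the next iterate tends uniformly to
\[
-\lambda_t\,\big(g(w_h)+e',M\big)\cdot\frac{M}{\|(g(w_h)+e',M)\|_2}.
\]
The last factor is $1-O(R^2/M^2)$, because $\|g(w_h)\|_2\le R$. This gives the claim and both bounds at time $t+1$.
\end{proof}

\paragraph{The invariant.}
Unequal variances let the component of $w$ along $D^{l+1}\mu_i$ feed into the component along $D^l\mu_i$. We track all of them with the seminorm
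\[
|z|_i^2=\frac1{v_i}\sum_{l\ge0}4^{-l}\ip{D^l\mu_i}{z}^2 .
\]
Directly from the definition,
\begin{equation}\label{eq:seminorm}
|\ip{\mu_i}z|\le\sqrt{v_i}\,|z|_i,\qquad |Dz|_i\le2|z|_i,\qquad |z|_i\le2\|z_{C_i}\|_2 .
\end{equation}
If a random vector $Z$ has $\|\ip eZ\|_{L^p}\le\eta$ for all unit vectors $e$, the triangle inequality in $L^{p/2}$ and $L^{p/4}$ gives
\begin{equation}\label{eq:mink}
\big\||Z|_i\big\|_{L^p}\le2\eta,\qquad \big\|\|Z\|_4\big\|_{L^p}\le d^{1/4}\eta .
\end{equation}

\begin{definition}\label{def:aligned}
Let $\varsigma\in\{\pm1\}^N$ and $\rho\in[\rho_1,1]$. A vector $w$ is \emph{$(\varsigma,\rho)$-aligned} if $w=\lambda(\sum_i\alpha_i\mu_i+z)$ for some $\alpha\in\bR^N$ and $z\in\bR^d$ such that, for all $i$,
\begin{align*}
&\text{(a)}\ \ \rho\le\varsigma_i\alpha_i\le1, &&\text{(b)}\ \ |z|_i\le\tfrac14\sqrt{v_i}\,|\alpha_i|,\\
&\text{(c)}\ \ \lambda\|z\|_2\le\tfrac1{2\sqrt p}, &&\text{(d)}\ \ \lambda^2\|z_{C_i}\|_4^2\le|\alpha_i| .
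\end{align*}
\end{definition}
In that case $-w$ is $(-\varsigma,\rho)$-aligned, and by~\eqref{eq:basic},
\begin{equation}\label{eq:wnorm}
\|w\|_2^2\le1/p,\qquad \|w_{C_i}\|_4^2\le2\lambda^2v_i\alpha_i^2+2|\alpha_i|\le4|\alpha_i| .
\end{equation}
We write $\beta_i=\lambda v_i|\alpha_i|$ and $\bar\beta_i=\min(\beta_i,1)$. Then $\beta_i\ge p|\alpha_i|$ and $\bar\beta_i\ge|\alpha_i|\ge\rho$.

\begin{lemma}[First step]\label{lem:first}
For $\nu$ large enough, the following holds except with probability $\delta/8$ plus a negligible amount. There are $\varsigma^1,\dots,\varsigma^n$, among which each element of $\{\pm1\}^N$ occurs between $p/32$ and $20p$ times, such that $\lambda\rho_1(g(w_h^0)+e)$ is $(\varsigma^h,\rho_1)$-aligned for all $h$ and all $\|e\|_2\le1/2$.
\end{lemma}
The proof is in Appendix~\ref{app:first}.

\paragraph{Population update.}
Let $\omega=e^{w^\top x}/\E e^{w^\top x}$, and write $\E_w\phi=\E[\omega\phi]$ for a function $\phi$ of $(s,x)$.

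\begin{lemma}\label{lem:pop}
Let $w$ be $(\varsigma,\rho)$-aligned and let $\bar\zeta=\E_w\zeta$. For all $i$ and $j$,
\[
\varsigma_i\,\E_ws_i\ge\tanh(\beta_i/2),\qquad |\bar\zeta_j|\lesssim|w_j|,\qquad |\bar\zeta|_i\lesssim\bar\beta_i .
\]
\end{lemma}
\begin{proof}
Let $X_j=\xi_j-m_j$ and $\Psi_j(t)=\log\E e^{tX_j}$. The derivative $\Psi_j'''(t)$ is a third central moment under the tilted law. As $\E e^{tX_j}\ge1$, for $|t|\le1$ it is bounded by $8\,\E[|X_j|^3e^{|X_j|}]\lesssim1$. So on $[-1,1]$,
\[
\Psi_j(t)=D_{jj}t^2/2+O(|t|^3),\qquad \Psi_j'(t)=D_{jj}t+O(t^2).
\]
The blocks $(s_i,x_{C_i})$ remain independent under $\E_w$, and
\[
\E\big[e^{\ip{w_{C_i}}{x_{C_i}}}\mid s_i\big]=\exp\Big(s_i\ip w{\mu_i}+\sum_{j\in C_i}\Psi_j(s_iw_j)\Big).
\]
Hence $\E_ws_i=\tanh(\ip w{\mu_i}+\vartheta_i)$, where $\vartheta_i=\frac12\sum_{j\in C_i}(\Psi_j(w_j)-\Psi_j(-w_j))$. By~\eqref{eq:wnorm},
\[
|\vartheta_i|\lesssim\|w_{C_i}\|_3^3\le\|w\|_2\|w_{C_i}\|_4^2\le4|\alpha_i|\le4\beta_i/p,
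\]
so $|\vartheta_i|\le\beta_i/4$. By (b) and~\eqref{eq:seminorm}, $\varsigma_i\ip w{\mu_i}\ge3\beta_i/4$. This proves the first bound.

For $j\in C_i$ we have $\bar\zeta_j=\E_w[s_i\Psi_j'(s_iw_j)]=D_{jj}w_j+O(w_j^2)$. This gives the second bound, and thus $|\bar\zeta|_i\lesssim\|w\|_2\le1$. By~\eqref{eq:seminorm} it also gives
\[
|\bar\zeta|_i\lesssim|w|_i+\|w_{C_i}\|_4^2\lesssim\lambda\sqrt{v_i}\,|\alpha_i|+|\alpha_i|\lesssim\beta_i .\qedhere
\]
\end{proof}

\paragraph{Estimated update.}
Given $w$ and a fresh batch of size $B$, put
\[
\hat\phi=\sum_u\pi_u\phi^u,\qquad \bar\omega=\frac1B\sum_u\omega^u,\qquad \Delta(\phi)=\frac1B\sum_u\omega^u(\phi^u-\E_w\phi).
\]
Then $\hat\phi-\E_w\phi=\Delta(\phi)/\bar\omega$ and $g(w)=\sum_i\hat s_i\mu_i+\hat\zeta$.

\begin{lemma}\label{lem:sample}
Let $\|w\|_2^2\le1/p$ and $B=2^Nk$, with an integer $k\ge p^4$.
\begin{enumerate}
\item[(i)] If $\phi=s_i$, or $\phi=\ip e\zeta$ with $\|e\|_2=1$, then $\|\Delta(\phi)\|_{L^p}\lesssim\sqrt{p/k}$.
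\item[(ii)] Except with probability $(C\sqrt{p/k})^p$, where $C$ is absolute, $\bar\omega\ge1/2$ and $\|\hat\zeta\|_2^2\lesssim d/k+N$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:sample}.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $w$ be $(\varsigma,\rho)$-aligned, and take a fresh batch of size $2^Nk$ with $k\ge K_3\kappa p^4$. Except with probability $4Ne^{-p}\sqrt{\rho_1/\rho}$, the following holds for all $\|e\|_2\le\rho_1/10$. The vector $\lambda(g(w)+e)$ is $(\varsigma,\min(p\rho,1)/3)$-aligned, and with $z'=\hat\zeta+e$,
\begin{equation}\label{eq:extra}
\bar\omega\ge1/2,\qquad |z'|_i\lesssim\bar\beta_i,\qquad \|z'\|_2^2\lesssim d/k+N .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{\rho\rho_1}/10$, so that $\|e\|_2\le\eta\le\bar\beta_i/10$. We have $\sqrt{p/k}\le K_2\rho_1/\sqrt{K_3}$. By Lemma~\ref{lem:sample}(i), \eqref{eq:mink} and Markov's inequality, each of the $2N+1$ quantities $|\Delta(s_i)|$, $|\Delta(\zeta)|_i$ and $d^{-1/4}\|\Delta(\zeta)\|_4$ exceeds $\eta/2$ with probability at most $(e^{-1}\sqrt{\rho_1/\rho})^p$. The same bound holds for the exceptional event of Lemma~\ref{lem:sample}(ii). Outside these $2N+2$ events,
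\[
|\hat s_i-\E_ws_i|\le\eta,\qquad |\hat\zeta-\bar\zeta|_i\le\eta,\qquad \|\hat\zeta-\bar\zeta\|_4\le d^{1/4}\eta ,
\]
and~\eqref{eq:extra} follows from Lemmas~\ref{lem:pop} and~\ref{lem:sample}(ii). We check Definition~\ref{def:aligned} for $\alpha_i'=\hat s_i$ and $z'$.

(a) By concavity, $\tanh(\beta_i/2)\ge0.46\,\bar\beta_i$. Hence $1\ge\varsigma_i\alpha_i'\ge\bar\beta_i/3\ge\min(p\rho,1)/3$.

(b) We have $|z'|_i\lesssim\bar\beta_i\le3|\alpha_i'|$, and $v_i\ge C_*$.

(c) Since $N\le\vs$, we have $\lambda^2\|z'\|_2^2\lesssim p^2\kappa/k+\lambda^2\vs\lesssim1/(K_3p)$.

(d) By Lemma~\ref{lem:pop} and~\eqref{eq:wnorm}, $\|\bar\zeta_{C_i}\|_4^2\lesssim|\alpha_i|$. Therefore, by~\eqref{eq:basic},
\[
\lambda^2\|z'_{C_i}\|_4^2\lesssim\lambda^2\big(|\alpha_i|+\sqrt d\,\rho_1\rho\big)\le\lambda\big(\lambda+\lambda\rho_1\sqrt d\big)\bar\beta_i\lesssim K_3^{-1/2}|\alpha_i'| .\qedhere
\]
\end{proof}

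\begin{proposition}[Learned features]\label{prop:features}
Let Assumptions~\ref{ass:signal} and~\ref{ass:act} hold, and fix any $\tau,\Lambda>0$. With probability at least $1-\delta/2$, Phase 1 ends with $w_h=\Lambda g_h$, where
\[
\sum_i\big|\ip{g_h}{\mu_i}-\varsigma_i^hv_i\big|\le\frac{\vm}4,\qquad \|g_h\|_2^2\le\frac{\vm^2}{K_2\ell_\epsilon}\qquad(h\in[n]),
\]
and each element of $\{\pm1\}^N$ occurs between $p/32$ and $20p$ times among the $\varsigma^h$.
\end{proposition}
\begin{proof}
We have $\E\|x\|_2^2\le2d$ and $\E\|w_h^0\|_2^2=\nu^2d$. By Markov's inequality we may choose $R$ so that the hypothesis of Lemma~\ref{lem:softmax} fails with probability at most $\delta/8$.

Apply Lemma~\ref{lem:first}, and then Lemma~\ref{lem:amplify} to each neuron at each step, conditionally on the past. The levels $\rho_t$ grow geometrically until they reach $1/3$. The failure probabilities in Lemma~\ref{lem:amplify} thus sum to $O(nNe^{-p})$, which is negligible. Each step negates all the sign patterns, and this preserves the bounds on their multiplicities. So before the last step every neuron is aligned at level $1/3$.

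Consider the last step for a $(\varsigma,1/3)$-aligned neuron $w$. Write $g(w)+e=\sum_i\hat s_i\mu_i+z'$, where~\eqref{eq:extra} holds. Let $\phi(s)=\sum_iv_i(1-\varsigma_is_i)\ge0$. We have $\beta_i\ge pv_i/(3\vm)$, and $te^{-pt/3}$ decreases for $t\ge1$. Lemma~\ref{lem:pop} therefore gives
\[
\E_w\phi\le2\sum_iv_ie^{-\beta_i}\le2N\vm e^{-p/3}.
\]
Since $\hat\phi\le\frac2B\sum_u\omega^u\phi^u$, Markov's inequality shows that $\sum_iv_i|\hat s_i-\varsigma_i|=\hat\phi\le\vm/8$ for all neurons, except with negligible probability. By~\eqref{eq:seminorm} and~\eqref{eq:extra}, $\sum_i|\ip{\mu_i}{z'}|\lesssim\sqrt{N\vs}$, so this sum is also at most $\vm/8$ by Assumption~\ref{ass:signal}. Finally,
\[
\|g(w)+e\|_2^2\lesssim\vs+2^Nd/B_{T_1-1}\lesssim\vm^2/(K_3\ell_\epsilon).
\]
Take $g_h=-(g(w)+e)$ and $\varsigma^h=-\varsigma$.
\end{proof}

\subsection{Training the second layer}\label{sec:second}
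Condition on an outcome of Phase 1 as in Proposition~\ref{prop:features}, and take
\[
I=-\Lambda\big[\vs-\tfrac54\vm,\ \vs-\tfrac34\vm\big],\qquad \gamma_2=\frac1{20p}.
\]
Call a sample \emph{typical} if $|\ip{g_h}\zeta|\le\vm/4$ for all $h$. A fresh sample is atypical with probability at most $q=2ne^{-K_2\ell_\epsilon/32}$.

For a typical sample, $\ip{g_h}x$ is within $\vm/2$ of $\sum_iv_i\varsigma_i^hs_i$. This sum equals $\vs$ if $s=\varsigma^h$ and is at most $\vs-2\vm$ otherwise. The preactivation is therefore at least $\Lambda\vm/4$ in the first case and at most $-\Lambda\vm/4$ in the second. Hence
\begin{equation}\label{eq:onehot}
\big|\sigma(w_h^\top x+b_h)-\mathbf 1\{s=\varsigma^h\}\big|\le e^{-\Lambda\vm/4}.
\end{equation}
Except with probability $T_2q+2^Ne^{-K_2\ell_\epsilon/8}\le\delta/2$, all samples of Phase 2 are typical and each latent vector occurs among them at least $K_2\ell_\epsilon/2$ times.

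First run SGD on these samples from $a=0$, with the exact indicators as features. The prediction at $s$ is $A_s=\sum_{h:\varsigma^h=s}a_h$. It changes only when $s$ is sampled, and then $f(s)-A_s$ is multiplied by
\[
1-\gamma_2\,\#\{h:\varsigma^h=s\}\in[0,1-1/640].
\]
The final weights $a^\circ$ thus satisfy $|f(s)-A_s|\le\epsilon/4$ for all $s$. Weights with the same $\varsigma^h$ stay equal and $|A_s|\le1$, so $\|a^\circ\|_1\le2^N$.

The output of $T_2$ steps of SGD is a fixed polynomial in the initial value $\tau$, the features and the labels. It is uniformly continuous when these lie in $[-1,1]$. By~\eqref{eq:onehot}, we can choose $\tau$ small and $\Lambda\vm$ large, depending only on $(N,p,T_2,\epsilon)$, so that the true weights satisfy $\|a-a^\circ\|_1\le\epsilon/4$ and also $2^Ne^{-\Lambda\vm/4}\le\epsilon/4$. Then $|y-\NN(x)|\le3\epsilon/4$ on typical samples, and $|y-\NN(x)|\le2^N+2$ always. Hence
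\[
\E_{x,y}(y-\NN(x))^2\le(3\epsilon/4)^2+(2^N+2)^2q\le\epsilon .
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Technical Lemmas}\label{app:tech}
We use three published inequalities.
\begin{enumerate}
\item[(F1)] \cite[Thm.~4.1]{Pin} For i.i.d.\ centered $Y_1,\dots,Y_B$ and $p\ge2$,
$\|\sum_uY_u\|_{L^p}\lesssim\sqrt{pB}\,\|Y_1\|_{L^2}+pB^{1/p}\|Y_1\|_{L^p}$.
\item[(F2)] \cite[Thm.~4.4.5]{Ver} A $k\times d$ matrix with independent centered $1$-sub-Gaussian entries has operator norm $\lesssim\sqrt k+\sqrt d+t$, except with probability $2e^{-t^2}$.
\item[(F3)] \cite{Sle} The probability that all coordinates of a centered Gaussian vector are positive does not decrease when its correlation matrix increases entrywise.
\end{enumerate}

\begin{lemma}\label{lem:gram}
Let $1\le q\le d$. For two samples $x^u,x^{u'}$ of a batch, possibly with $u=u'$, except with probability $e^{-q}$,
\[
\big|\ip{x^u}{x^{u'}}-(s^u)^\top Vs^{u'}-\mathbf 1\{u=u'\}\Tr D\big|\lesssim\sqrt{dq}.
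\]
\end{lemma}
\begin{proof}
Condition on the latent vectors and expand $x=\sum_is_i\mu_i+\zeta$. The two cross terms are sub-Gaussian with variance proxy $\vs\le d$. The term $\ip{\zeta^u}{\zeta^{u'}}$ has mean $\mathbf 1\{u=u'\}\Tr D$ and is a sum of $d$ independent variables of bounded sub-exponential norm. Apply Bernstein's inequality \cite[Thm.~2.8.1]{Ver}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}
Here $B=2^Np$. Except with negligible probability, the batch has three properties. Each latent vector occurs between $p/2$ and $2p$ times, by Chernoff's bound. Lemma~\ref{lem:gram} holds with $q=p$ for all pairs. Finally, by that lemma, \eqref{eq:mink} and Markov's inequality,
\begin{equation}\label{eq:zeta}
\|x^u\|_2+\|\zeta^u\|_2\lesssim\sqrt d,\qquad |\zeta^u|_i\lesssim\sqrt p,\qquad \|\zeta^u\|_4^2\lesssim p\sqrt d\qquad\text{for all }u,i.
\end{equation}
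Fix such a batch. Write $w_h^0=\nu W_h$, let $u(h)$ maximize $\ip{W_h}{x^u}$, and put $\varsigma^h=s^{u(h)}$.

\paragraph{Alignment.}
Since $\Tr D\ge c_0d$, distinct samples are at distance at least $1$. So, except with probability $\delta/8$, all gaps $|\ip{W_h}{x^u-x^{u'}}|$ with $u\ne u'$ exceed $\delta/(8nB^2)$. For $\nu$ large in terms of $(d,n,B,\delta)$, this gives $\|g(w_h^0)-x^{u(h)}\|_2\le1/2$.

The vector in the lemma then has the form of Definition~\ref{def:aligned}, with $\alpha=\rho_1\varsigma^h$ and $z=\rho_1(\zeta^{u(h)}+e')$ for some $\|e'\|_2\le1$. Condition (a) is clear. Conditions (b)--(d) follow from~\eqref{eq:basic} and~\eqref{eq:zeta}, which give
\[
|z|_i\lesssim\rho_1\sqrt p,\qquad \lambda\|z\|_2\lesssim\frac1{K_2\sqrt p},\qquad \lambda^2\|z\|_4^2\lesssim\lambda^2\rho_1^2\,p\sqrt d\le\frac{\rho_1}{K_2}.
\]

\paragraph{Multiplicities.}
Fix $u$, and let $P_u=\pr(u(h)=u)$. This is the probability that $Y_{u'}=\ip{W_h}{x^u-x^{u'}}$ is positive for all $u'\ne u$. Let $t=\Tr D$. By Lemma~\ref{lem:gram}, for some $\eta\lesssim\sqrt{p/d}$, the covariance of $Y_{u'}$ and $Y_{u''}$ is within $\eta t$ of
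\[
Q_{u'u''}+t\,(1+\mathbf 1\{u'=u''\}),\qquad Q_{u'u''}=(s^u-s^{u'})^\top V(s^u-s^{u''})\ge0 .
\]
As $\log B\le p$ and $d\ge C_*\ell^3$, the product $\eta\log B$ is as small as we wish. With independent standard Gaussians $\Gamma\in\bR^N$ and $G_1,\dots,G_B$, define
\[
Y^\pm_{u'}=\Gamma^\top V^{1/2}(s^u-s^{u'})+\sqrt{t(1\pm\eta)}\,G_u-\sqrt{t(1\mp2\eta)}\,G_{u'} .
\]
The off-diagonal covariances of $Y^\pm$ are $Q_{u'u''}+t(1\pm\eta)>0$, and the variances are $Q_{u'u'}+t(2\mp\eta)$. The correlations of $Y$ thus lie between those of $Y^-$ and $Y^+$. By (F3), $P^-\le P_u\le P^+$, where $P^\pm$ is the probability that all coordinates of $Y^\pm$ are positive.

Let $P_0^\pm$ be the same probability when the coefficient of $G_u$ is changed to $\sqrt{t(1\mp2\eta)}$. It is the probability that $u$ has the largest of the scores $\Gamma^\top V^{1/2}s^{u'}+\sqrt{t(1\mp2\eta)}\,G_{u'}$. If every latent vector occurred exactly $j$ times, this would be $1/(2^Nj)$, because the law of $\Gamma$ is invariant under sign changes. Adding competitors can only lower it. Hence $1/(2B)\le P_0^\pm\le2/B$.

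The change of coefficient rescales one standard Gaussian by $1+O(\eta)$. The two densities are within a factor $2$ on $[-4\sqrt{\log B},4\sqrt{\log B}]$, and each has mass at most $1/(4B)$ outside. Therefore
\[
\frac1{8B}\le\frac12\Big(P_0^--\frac1{4B}\Big)\le P_u\le2P_0^++\frac1{4B}\le\frac5B .
\]
So $\varsigma^h$ takes each value with probability between $2^{-N}/16$ and $10\cdot2^{-N}$. Given the batch, the $n=2^Np$ patterns are independent, and Chernoff's bound completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Let $\omega_0(s)$ be proportional to $\exp(\sum_is_i\ip w{\mu_i})$, with $\E\omega_0=1$. Then $\omega_0\le2^N$, so $\|\omega_0\|_{L^q}\le2^{N(1-1/q)}$. Since $\E[e^{w^\top\zeta}\mid s]\ge1$, we have $\omega\le\omega_0e^{w^\top\zeta}$.

Let $1\le q\le p$, and let $\phi$ be one of $1$, $s_i$, $\ip e\zeta$ and $2^{-N}\omega$. Given $s$, the $L^{2q}$ norm of $e^{w^\top\zeta}$ is at most $\exp(q\|w\|_2^2)\le\exp(1)$, and that of $\phi$ is $\lesssim\sqrt q$. By Cauchy--Schwarz given $s$,
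\[
\|\omega\phi\|_{L^q}\lesssim\sqrt q\;2^{N(1-1/q)} .
\]
Taking $q=1$ gives $|\E_w\phi|\lesssim1$. Taking $q=2$ and $q=p$ in (F1) gives
\begin{equation}\label{eq:ros}
\Big\|\frac1B\sum_u\omega^u\phi^u-\E_w\phi\Big\|_{L^p}\lesssim\sqrt{p/k}+p^{3/2}k^{-1+1/p}\lesssim\sqrt{p/k},
\end{equation}
where we used $p\ge4$ and $k\ge p^4$. Part (i) follows from~\eqref{eq:ros} applied to $\phi$ and to $1$.

For (ii), apply~\eqref{eq:ros} to $1$ and $2^{-N}\omega$. By Markov's inequality, except with probability $(C\sqrt{p/k})^p$, we have $\bar\omega\ge1/2$ and $\frac1B\sum_u(\omega^u)^2\lesssim2^N$. Then $\|\pi\|_2^2\lesssim1/k$. Sort $\pi$ in decreasing order and cut it into blocks $J_1,J_2,\dots$ of size $k$. Every entry of a block is at most the average of the preceding block, so
\[
\sum_l\|\pi_{J_l}\|_2\le\|\pi\|_2+\|\pi\|_1/\sqrt k\lesssim1/\sqrt k .
\]
There are at most $(e2^N)^k$ sets $J\subset[B]$ of size $k$. Apply (F2), given the latent vectors, with $t^2=k(N+2)$. Except with probability $2e^{-k}\le2(p/k)^{p/2}$, all matrices with rows $(\zeta^u)_{u\in J}$ have norm $\lesssim\sqrt{d+kN}$. Summing over the blocks gives $\|\hat\zeta\|_2\lesssim\sqrt{d/k+N}$.\qed

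\section{Proof of Theorem~\ref{thm:onestep}}\label{app:onestep}
Constants may now depend on $N,f,\sigma,c,c_0,\delta$. We may assume $c\le1/2$ and $f\not\equiv0$. For ReLU, set $P=1$ and $\sigma_\infty=\sigma$. For a polynomial, let $\sigma_\infty$ be its leading monomial. Choose a constant $B$ so that the first batch contains every latent vector with probability at least $1-\delta/5$. Take
\[
\tau=\vs^{-P},\qquad \gamma_1=B/\tau,\qquad I=[-2\vs,2\vs].
\]
With $G_{hu}=\ip{w_h^0}{x^u}$, the first step gives
\begin{equation}\label{eq:onestep}
w_h^1=w_h^0+\sum_u\big(y^u-\NN(x^u)\big)\sigma'(G_{hu})\,x^u .
\end{equation}

Since $d\ge\vs^2/d$, the hypothesis makes $d$ as large as we wish. By Lemma~\ref{lem:gram} and Chebyshev's inequality, with probability at least $1-\delta/5$ the matrix $(\ip{x^u}{x^{u'}}/d)_{u,u'}$ has its eigenvalues in $[c_0/2,C]$, and $|\ip{\zeta^u}{\mu_i}|\le C\sqrt d$ for all $u,i$. Fix a batch with all these properties.

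This matrix is the covariance of $G_h=(G_{hu})_u$. Let $\beta_h=b_h/\vs$ be the rescaled new bias. The pairs $(G_h,\beta_h)$ are i.i.d., and their density has a constant lower bound on each compact subset of $\bR^B\times[-2,2]$. Define
\[
k_u(s)=\frac{(s^u)^\top Vs}{\vs},\qquad \phi_h^0(s)=\sigma_\infty\Big(\sum_uy^u\sigma'(G_{hu})\,k_u(s)+\beta_h\Big).
\]
Note that $k_u(s^u)=1$, and $-1\le k_u(s)\le1-2c$ for $s\ne s^u$.

\begin{lemma}[Certificate]\label{lem:cert}
For a large enough constant $n$, with probability at least $1-\delta/5$ there is $a^\star$ with $\|a^\star\|_2\le C$ and $f=\sum_ha_h^\star\phi_h^0$.
\end{lemma}
\begin{proof}
It suffices to find $n_0$ and a nonempty bounded open set of tuples $(G_h,\beta_h)_{h\le n_0}$ on which such a representation exists, where the set and the bound depend on $(s^u)_u$ but not on $V$. Indeed, there are finitely many choices of $(s^u)_u$. Each group of $n_0$ neurons then succeeds with probability bounded below, and disjoint groups are independent. It is also enough to represent $\mathbf 1\{s=s^u\}$ for each $u$ with $y^u\ne0$.

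For ReLU, use three neurons with $G_{hu}\in(0,1)$ and $G_{hu'}\in(-1,0)$ for $u'\ne u$. They compute $(y^uk_u+\beta_h)_+$. Give two of them biases in $(1,5/4)$ and $(7/4,2)$. These two are affine in $k_u$, and they represent $1$ and $k_u$ with bounded coefficients. Give the third the bias $-y^u\theta$, with $\theta\in(1-2c,1-c)$. Up to an affine function of $k_u$, it computes
\[
|y^u|(k_u-\theta)_+=|y^u|(1-\theta)\mathbf 1\{s=s^u\},\qquad\text{where } 1-\theta>c .
\]

For a polynomial, regard $k=(k_u)_{u:y^u\ne0}$ as formal variables. As $(\alpha,\beta)$ ranges over any nonempty open set, the powers $(\ip\alpha k+\beta)^P$ span the polynomials of degree at most $P$ in $k$. To see this, expand in $(\alpha,\beta)$: a linear functional that vanishes on all these powers vanishes on every monomial. The range of $\sigma'$ contains an interval. So for some tuple the $\phi_h^0$ form a basis of these polynomials. On a small neighborhood of that tuple they remain a basis, with uniformly bounded change of basis. Finally,
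\[
\mathbf 1\{s=s^u\}=\prod_{s'\ne s^u}\frac{k_u(s)-k_u(s')}{1-k_u(s')}
\]
is a polynomial in $k_u(s)$ of degree $2^N-1\le P$, with coefficients bounded in terms of $N$ and $c$.
\end{proof}

\begin{lemma}[Second layer]\label{lem:ls}
For $n,R\ge1$ there are $\gamma,C'>0$ with the following property. Let $T\ge1$, and let $\phi=\phi^0+\Delta$ be a random vector in $\bR^n$ with $\|\phi^0\|_2\le R$ and $\E\|\Delta\|_2^4\le T^{-2}$. Let $y=\ip{a^\star}{\phi^0}$ with $\|a^\star\|_2\le R$, and let $\cL(a)=\E(y-\ip a\phi)^2$. Then online SGD on $\cL/2$, with step $\gamma$, any batch size and $\|a^0\|_2\le R$, satisfies $\E\cL(a^T)\le C'/T$.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $n$ and $R$. We have $\cL(a^\star)\le R^2/T$. By Cauchy--Schwarz, the second moment of the stochastic gradient at $a$ is at most
\[
\E\big[(y-\ip a\phi)^2\|\phi\|_2^2\big]\le2R^2\cL(a)+C(1+\|a-a^\star\|_2^2)/T .
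\]
Let $L_t=\E\cL(a^t)$ and $E_t=\E\|a^t-a^\star\|_2^2$. For $\gamma\le1/(4R^2)$, convexity gives
\[
E_{t+1}\le E_t-\gamma L_t/2+C(1+E_t)/T .
\]
Hence $E_t\le C$ for $t\le T$, and $\gamma\sum_{t<T}L_t\le C$. The gradient noise $\chi_t$ therefore satisfies $\E\|\chi_t\|_2^2\le C(L_t+1/T)$.

Let $H=\E\phi\phi^\top$, take $\gamma\|H\|\le1$, and let $\bar a^t$ be the iterates of exact gradient descent. For $1\le t\le T$, the standard bound for smooth convex functions gives $\cL(\bar a^t)\le\cL(a^\star)+\|a^0-a^\star\|_2^2/(\gamma t)\le C/(\gamma t)$. Also $a^t=\bar a^t-\gamma\sum_{j<t}(I-\gamma H)^{t-1-j}\chi_j$, and the $\chi_j$ are martingale differences. Thus
\[
L_t\le\frac C{\gamma t}+C\sum_{j<t}c_{t-1-j}\Big(L_j+\frac1T\Big),\qquad c_j=\gamma^2\|H(I-\gamma H)^{2j}\| .
\]
We have $c_j\le\gamma/(j+1)$. Bounding the norm by the trace gives $\sum_jc_j\le\gamma n$. Let $Q=\max_{1\le t\le T}tL_t$. The terms with $j<t/2$ contribute at most $C/t$, and the others at most $C\gamma(Q+1)/t$. So $Q\le C/\gamma+C\gamma Q$, which bounds $Q$ when $\gamma$ is small.
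\end{proof}

We now finish the proof of the theorem. With probability at least $1-\delta/5$, all $|G_{hu}|$ and $\|w_h^0\|_2$ are at most $C$. Then $|\NN(x^u)|\le C\tau$ in~\eqref{eq:onestep}. For a fresh sample,
\[
\ip{x^u}x-\vs k_u(s)=\sum_is_i\ip{\zeta^u}{\mu_i}+\ip{x^u}\zeta .
\]
This difference and $\ip{w_h^0}x$ both have $L^{4P}$ norm at most $C\sqrt d$. So $(\ip{w_h^1}x+b_h)/\vs$ differs from the bounded argument of $\phi_h^0$ by at most $C\sqrt d/\vs$ in $L^{4P}$. The lower-order terms of $\sigma$ carry a factor at most $1/\vs$ after rescaling. Hence
\[
\phi_h=\vs^{-P}\sigma(\ip{w_h^1}x+b_h)\qquad\text{satisfies}\qquad\|\phi_h-\phi_h^0\|_{L^4}\le C\sqrt d/\vs .
\]
In the coordinates $\vs^Pa$, Phase 2 with $\gamma_2=\gamma\vs^{-2P}$ is the SGD of Lemma~\ref{lem:ls}, started at $(1,\dots,1)$. Take $T_2=\lceil5C'/(\delta\epsilon)\rceil$. The condition $\E\|\Delta\|_2^4\le T_2^{-2}$ holds when $\vs^2\ge Cd/\epsilon$ with $C$ large. By Markov's inequality, the test error exceeds $\epsilon$ with probability at most $\delta/5$.\qed

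\begin{remark}
For fixed $N$ and $\delta$, Theorem~\ref{thm:main} also holds for softplus and ELU, with $\log(1/\epsilon)$ replaced by $C/\epsilon$. To see this, use Proposition~\ref{prop:features} with that replacement and the biases of Section~\ref{sec:second}. Since $|\sigma(t)-t_+|\le1$, for large $\Lambda$ the feature $\sigma(w_h^\top x+b_h)/(\Lambda\vm)$ is within $O(\sqrt{\epsilon/C})$ in $L^4$ of $c_h\mathbf 1\{s=\varsigma^h\}$, where $c_h\in[1/2,3/2]$. Lemma~\ref{lem:ls} then applies.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $F$ be the output of the algorithm. For each bound on $S$ we construct two random instances that have the same joint law with the data. Then $F$ has error at most $\epsilon$ on both with probability at least $1/2$.

\paragraph{Dependence on $N$.}
Let $f$ be a uniformly random $\pm1$-valued function. Let $f'$ agree with $f$ on the latent vectors of the training samples and equal $-f$ elsewhere. If $S\le2^{N-1}$, they differ on at least half of the cube. Since $(1-F)^2+(1+F)^2\ge2$, the two errors sum to at least $1$, a contradiction.

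\paragraph{Signal.}
Take $f(s)=s_i$, and fix the means outside $C_i$. Let $\mathcal R_\mu(F)$ be the error when the mean on $C_i$ is $\mu$. Let $p_+$ be the density of $x$ given $s_i=1$ under $\mu$, and $p_-$ its density given $s_i=-1$ under $\mu'$. The inequality $\int\min(p_+,p_-)\ge\frac12e^{-\mathrm{KL}(p_+\|p_-)}$ \cite[Lemma~2.6]{Tsy} gives
\begin{equation}\label{eq:twopoint}
\mathcal R_\mu(F)+\mathcal R_{\mu'}(F)\ge\frac12\int(1-F)^2p_++\frac12\int(1+F)^2p_-\ge\frac12e^{-\|\mu+\mu'\|_2^2/2}.
\end{equation}
Taking $\mu'=\mu$ yields $v_i\ge\frac12\log\frac1{4\epsilon}$. In particular $v_i\ge1$.

\paragraph{Dependence on $d$.}
Assume $|C_i|>3$. As in the example of~\cite[Sec.~3.3]{GV}, draw $\mu$ uniformly from the sphere of radius $\sqrt{v_i}$ in $\bR^{C_i}$. Its posterior density is proportional to $e^{\ip\mu U}$, where $U=\sum_uy^ux^u_{C_i}=S\mu+\sqrt S\,Z$ and $Z$ is standard Gaussian. Let $\hat U=U/\|U\|_2$ and $\mu'=2\ip\mu{\hat U}\hat U-\mu$. This reflection preserves the posterior.

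Split $Z$ into its coordinate $Z_1$ along $\mu$ and the orthogonal part $Z_\perp$. Then
\[
\E\ip\mu{\hat U}^2\le v_i\,\E\frac{(\sqrt{Sv_i}+Z_1)^2}{\|Z_\perp\|_2^2}=\frac{v_i(Sv_i+1)}{|C_i|-3}\le\frac{2Sv_i^2}{|C_i|-3}.
\]
By Markov's inequality, with probability at least $1/4$ both errors are at most $\epsilon$ and $\ip\mu{\hat U}^2\le8Sv_i^2/(|C_i|-3)$. Since $\|\mu+\mu'\|_2=2|\ip\mu{\hat U}|$, inequality~\eqref{eq:twopoint} gives $\log\frac1{4\epsilon}\le16Sv_i^2/(|C_i|-3)$.\qed

\end{document}
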